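\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE \bf On the Exact Stability Condition of Wireless Networked Control Systems under Arbitrary Scheduling: Scalar Plants with Gain-Limited Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ scalar sub-systems whose control packets share an unreliable wireless channel, with retransmissions and a hard deadline at the end of a common sampling period. Deng, Tan and Wong characterized mean-square stabilizability for scheduling policies that produce i.i.d.\ dropouts, and left the full design space open. We give a necessary and sufficient condition over all scheduling policies, for controllers that receive the acknowledgments and obey given gain limits. It is the idle-time condition of Hou, Borkar and Kumar with each mean replaced by a cumulant generating function. At most $N(N+1)/2$ of its $2^N-1$ inequalities need to be checked. Serving the largest state first, which requires no plant or channel parameter, attains the optimal exponential rate. As a consequence, we compute the best possible tail exponent of the deficits in frame-based real-time scheduling, and prove that the largest-deficit-first policy attains it. We also give exact conditions for heterogeneous sampling periods. They are explicit when the deadline is common, and take a max--min form when each deadline equals its own period.
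\end{abstract}

\section{Introduction}
In a wireless networked control system (WNCS), several feedback loops compete for one unreliable channel. The scheduler decides which control packets meet their deadlines, so the dropout process is part of the design. The basic question is which collections of plants a given channel can stabilize.

Deng, Tan and Wong \cite{deng} studied this question in the frame-based model of Hou, Borkar and Kumar \cite{hbk}. A frame has $h$ slots, and link $i$ needs a geometric number $\Theta_i$ of attempts to deliver a packet. By \cite{hbk}, timely throughputs $R_1,\dots,R_N$ are achievable if and only if
\begin{equation}\label{eq:hbk}
\sum_{i\in S}R_i\,\E[\Theta_i]+\E[I_S]\le h
\end{equation}
for every set $S$ of links. Here $I_S=(h-\sum_{i\in S}\Theta_i)^+$ is the idle time left by $S$. Combining \eqref{eq:hbk} with the dropout threshold of \cite{tan} and the randomized policies of \cite{timely}, the authors of \cite{deng} found the stability condition among policies with i.i.d.\ dropouts.

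That class excludes the policies that react to a plant in trouble. Examples are largest-deficit-first (LDF) \cite{hbk} and the maximum-error-first rule of \cite{walsh}. The restriction is hard to remove because second moments are governed by rare sample paths, on which long-run throughput gives no information. The unrestricted problem is posed in the conclusion of \cite{deng}.

Earlier work approaches it from two sides. On the control side, \cite{gatsis,kundu} give sufficient conditions for loops with prescribed controllers. Xu, Mo and Xie \cite{xu} use acknowledgments to divide one lossy link among the modes of a plant, with an exact result for two modes. Liu \emph{et al.}\ \cite{liu} give an exact condition for remote estimation, where one delivery resets the error.

On the network side, queue-based policies are known to optimize overflow exponents when the channel is observed before scheduling \cite{stolyar,vl}. The closest result is that of Gopalan, Caramanis and Shakkottai \cite{gopalan}. They show that serving the longest queue is optimal in this sense when the channel is not observed, which corresponds to $h=1$ here. In that case no packet is retransmitted within a frame and no idle time arises. For longer frames, \cite{singh} studies the pathwise fluctuations of the deficits. We know of no earlier exponential-moment counterpart of \eqref{eq:hbk}.

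In this paper we find that counterpart:
\begin{equation}\label{eq:main}
\sum_{i\in S}R_i\ln\E\big[e^{\mu_S\Theta_i}\big]+\ln\E\big[e^{\mu_S\tilde I_S}\big]<\mu_S h .
\end{equation}
Now $R_i$ is the delivery rate at which sub-system $i$ neither grows nor decays, $\mu_S$ solves one monotone scalar equation, and $\tilde I_S$ is the idle time over an explicitly degraded channel. For scalar plants with gain-limited controllers that receive the acknowledgments, our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item With a common sampling period, the WNCS can be stabilized if and only if \eqref{eq:main} holds for every nonempty $S$. Serving the largest state first attains the optimal exponential rate (Theorem~\ref{thm:main}).
\item At most $N(N+1)/2$ sets need to be checked, and the list does not depend on the channel (Theorem~\ref{thm:few}).
\item The same inequalities are sufficient for vector, nonlinear and noisy loops with given Lyapunov rates (Theorem~\ref{thm:general}). They also give the optimal tail exponent of the deficits in the model of \cite{hbk}, which LDF attains (Theorem~\ref{thm:ldf}).
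\item We obtain exact conditions for heterogeneous sampling periods (Theorems~\ref{thm:markov} and~\ref{thm:own}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Stability conditions for a common sampling period}\label{tab}
\begin{tabular}{|l|l|}
\hline
Case & Condition\\ \hline
General & \eqref{eq:main}, for at most $N(N+1)/2$ sets\\ \hline
Perfect channel & \eqref{eq:perfect}, one coupling inequality\\ \hline
Symmetric structure & \eqref{eq:sym}, one inequality\\ \hline
Unlimited gains & \eqref{eq:free}, no coupling\\ \hline
\end{tabular}
\end{table}

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:analysis} the main theorem. Secs.~\ref{sec:few} and~\ref{sec:special} simplify the condition. Secs.~\ref{sec:general} and~\ref{sec:hetero} extend it, and Sec.~\ref{sec:examples} works out two examples. We write $[N]=\{1,\dots,N\}$ and $\|X\|=\max_i|X^i|$. Unless stated otherwise, $S$ ranges over the nonempty subsets of $[N]$.

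\section{System Model}\label{sec:model}

\textbf{Sub-System Dynamics.}
Frames are indexed by $k=0,1,\dots$, and each has $h$ slots. As in \cite{deng}, the sampled state of plant $i$ obeys
\[
x^i_{k+1}=a_ix^i_k+\gamma^i_{k-1}b_iu^i_{k-1},\qquad a_i\ge1,\quad b_i\ne0.
\]
Here $\gamma^i_k=1$ if the packet $u^i_k$ is delivered within frame $k$, and $\gamma^i_k=0$ otherwise. The WNCS is \emph{stable} if $\E|x^i_k|^2\to0$ for every $i$ and all initial conditions.

\textbf{Wireless Channel and Scheduler.}
In each slot the scheduler idles or transmits one pending packet of the current frame. An attempt on link $i$ succeeds with probability $p_i\in(0,1]$, independently of the past. The outcome is acknowledged within the slot.

\textbf{Design Spaces.}
The scheduling policy is arbitrary. It may be randomized and may use the past of all states, controls and acknowledgments.

Our control policies differ from those of \cite{deng} in two respects. First, the scheduler passes the acknowledgments on to the controllers. At the start of frame $k$, controller $i$ can therefore compute $z^i_k\triangleq x^i_{k+1}$, and
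\[
z^i_{k+1}=a_iz^i_k+\gamma^i_kb_iu^i_k .
\]
Second, we allow every causal control, linear or not, subject to a gain limit $|u^i_k|\le\kappa_i|z^i_k|$. We assume $0<\kappa_i<a_i/|b_i|$, so that one packet cannot drive the state to zero. Larger limits, including $\kappa_i=\infty$, are treated in Corollary~\ref{cor:free}.

Put $c_i=a_i-|b_i|\kappa_i\in(0,a_i)$ and
\[
X^i_k=|z^i_k|^2,\quad \theta_i=2\ln a_i,\quad g_i=2\ln\frac{a_i}{c_i},\quad R_i=\frac{\theta_i}{g_i}.
\]
Every admissible control satisfies
\begin{equation}\label{eq:dyn}
X^i_{k+1}\ge e^{\theta_i-g_i\gamma^i_k}X^i_k,
\end{equation}
with equality under the linear law
\begin{equation}\label{eq:law}
u^i_k=-\operatorname{sgn}(b_i)\,\kappa_iz^i_k .
\end{equation}
Only these two facts are used. The results thus also apply to prescribed controllers $u^i_k=-K_iz^i_k$, with $c_i=|a_i-b_iK_i|\in(0,a_i)$.

\textbf{Largest State First (LSF).}
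At the start of frame $k$, this policy ranks the sub-systems by decreasing $X^i_k$, breaking ties by index. In each slot it transmits the pending packet of highest rank.

\section{Stability Analysis}\label{sec:analysis}
We first prove a conservation law for the network. We then build a Lyapunov function adapted to it, and combine the two.

\subsection{Exponential Conservation Law of Network System}
A \emph{frame policy} chooses the action in each slot of one frame from the earlier outcomes in that frame. There are finitely many deterministic frame policies, and the randomized ones are their mixtures. Let $\mathcal F_k$ be the history up to the start of frame $k$. Conditionally on $\mathcal F_k$, every scheduling policy acts as a frame policy.

A frame policy is \emph{$S$-first} if, almost surely, it transmits a packet of $S$ whenever one is pending.

For $\mu\ge0$ with $(1-p_i)e^\mu<1$, define
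\[
\Lambda_i(\mu)=\ln\E\big[e^{\mu\Theta_i}\big]=\ln\frac{p_ie^{\mu}}{1-(1-p_i)e^{\mu}} .
\]
Let $\tilde\Theta_i$ be independent geometric variables with the degraded success probabilities $\tilde p_i=1-(1-p_i)e^\mu$. Put
\[
\tilde I_S=\Big(h-\sum_{i\in S}\tilde\Theta_i\Big)^+,\qquad
\Phi_S(\mu)=e^{-\mu h}\,\E\big[e^{\mu\tilde I_S}\big].
\]
The next lemma replaces the Wald identity behind \eqref{eq:hbk} by a likelihood-ratio identity.

\begin{lemma}\label{lem:cons}
Let $\mu>0$ satisfy $(1-p_i)e^\mu<1$ for all $i\in S$. Every frame policy satisfies
\begin{equation}\label{eq:cons}
\E\exp\Big(-\sum_{i\in S}\Lambda_i(\mu)\gamma^i\Big)\ge\Phi_S(\mu).
\end{equation}
Equality holds for every $S$-first policy. If all $p_i<1$, it holds for no other policy.
\end{lemma}

\begin{IEEEproof}
Let $T$ be the number of attempts made on links of $S$. Let $\tilde P$ be the law of the frame under the same policy when $p_i$ is replaced by $\tilde p_i$ for $i\in S$.

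A failure on a link of $S$ multiplies the likelihood ratio $d\tilde P/dP$ by $e^\mu$. A success on link $i\in S$ multiplies it by $\tilde p_i/p_i=e^{\mu-\Lambda_i(\mu)}$. The two laws are therefore equivalent, and
\[
\frac{d\tilde P}{dP}=\exp\Big(\mu T-\sum_{i\in S}\Lambda_i(\mu)\gamma^i\Big).
\]
Hence the left side of \eqref{eq:cons} equals $\tilde\E[e^{-\mu T}]$.

Realize $\tilde P$ by drawing the $\tilde\Theta_i$ in advance. Link $i$ receives at most $\tilde\Theta_i$ attempts, so
\[
T\le\min\Big\{h,\sum_{i\in S}\tilde\Theta_i\Big\}=h-\tilde I_S,
\]
with equality for an $S$-first policy. This proves the first two claims.

Suppose that all $p_i<1$ and the policy is not $S$-first. With positive probability, some slot is not used for $S$ while a packet $i\in S$ is pending. Given the history up to that slot, $\tilde\Theta_i>h$ has positive probability. On this event $T<h=h-\tilde I_S$, so \eqref{eq:cons} is strict.
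\end{IEEEproof}

\subsection{Lyapunov Function of Control System}
Each $\Lambda_i$ increases continuously and strictly from $0$ to $\infty$ on its domain. So there is a unique $\mu_S>0$ with
\begin{equation}\label{eq:mu}
\sum_{i\in S}\frac{\Lambda_i(\mu_S)}{g_i}=1 .
\end{equation}
Define a probability vector $w^S$ by $w^S_i=\Lambda_i(\mu_S)/g_i$ for $i\in S$, and $w^S_i=0$ otherwise. For any probability vector $w$, let
\[
G_w(X)=\prod_{i:\,w_i>0}(X^i)^{w_i},\qquad G_S=G_{w^S}.
\]
The weights $w^S$ are chosen so that, by Lemma~\ref{lem:cons}, the expected change of $G_S$ does not depend on the order of service inside $S$.

Let $\omega=\min\{w^S_i: S\subset[N],\ i\in S\}>0$. For $\varepsilon\in(0,1]$ define $C_1=1$, $C_{n+1}=(C_n/\varepsilon)^{1/\omega}$, and
\[
V(X)=\sum_SC_{|S|}\,G_S(X),\qquad X\in[0,\infty)^N .
\]
Note that $C_N=\varepsilon^{-K}$, where $K=\sum_{n=1}^{N-1}\omega^{-n}$. The coefficients grow fast enough that only the sets of largest states contribute appreciably to $V$.

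\begin{lemma}\label{lem:lyap}
We have $\|X\|\le V(X)\le2^N\varepsilon^{-K}\|X\|$. If some $j\notin S$ has $X^j\ge\min_{i\in S}X^i$, then
\[
C_{|S|}\,G_S(X)\le\varepsilon V(X).
\]
\end{lemma}

\begin{IEEEproof}
The first claim follows from $G_{\{i\}}(X)=X^i$ and $G_S(X)\le\|X\|$.

For the second, put $n=|S|$ and $m=\min_{i\in S}X^i$. Then $G_S(X)\le m^\omega\|X\|^{1-\omega}$. Also $G_{S\cup\{j\}}(X)\ge m$, so $m\le V(X)/C_{n+1}$. Therefore
\[
C_nG_S(X)\le C_nC_{n+1}^{-\omega}V(X)=\varepsilon V(X).
\]
\end{IEEEproof}

\subsection{Stability Condition of the WNCS}
Define
\begin{equation}\label{eq:rho}
\rho_S=\exp\Big(\sum_{i\in S}w^S_i\theta_i\Big)\Phi_S(\mu_S),\qquad\rho_*=\max_S\rho_S .
\end{equation}
Since $w^S_i\theta_i=R_i\Lambda_i(\mu_S)$, the inequality $\rho_S<1$ is exactly \eqref{eq:main}, with $\tilde I_S$ taken at $\mu=\mu_S$.

\begin{theorem}\label{thm:main}
Consider the WNCS of Sec.~\ref{sec:model}, with $0<c_i<a_i$ for all $i$.
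\begin{itemize}
\item[(a)] Under every admissible control policy and every scheduling policy,
\[
\E\|X_k\|\ge\rho_*^k\min_iX^i_0 .
\]
\item[(b)] Under the law \eqref{eq:law} and LSF,
\[
\E\|X_k\|\le Ck^K\rho_*^k\|X_0\|,\qquad k\ge1,
\]
where $C$ and $K$ depend only on the system parameters.
\item[(c)] The WNCS can be stabilized if and only if \eqref{eq:main} holds for every nonempty $S\subset[N]$. In that case \eqref{eq:law} and LSF stabilize it.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\textbf{Part (a).} By \eqref{eq:dyn} and $w^S_ig_i=\Lambda_i(\mu_S)$,
\begin{equation}\label{eq:G}
G_S(X_{k+1})\ge G_S(X_k)\,e^{\sum_{i\in S}\left(w^S_i\theta_i-\Lambda_i(\mu_S)\gamma^i_k\right)} .
\end{equation}
Lemma~\ref{lem:cons} gives $\E[G_S(X_{k+1})\mid\mathcal F_k]\ge\rho_SG_S(X_k)$. Choose $S$ with $\rho_S=\rho_*$ and iterate. The claim follows because $\min_iX^i\le G_S(X)\le\|X\|$.

\textbf{Part (b).} Now \eqref{eq:G} is an equality. If $S$ is an initial segment of the ranking in frame $k$, then LSF is $S$-first in that frame. By Lemma~\ref{lem:cons},
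\[
\E[G_S(X_{k+1})\mid\mathcal F_k]=\rho_SG_S(X_k).
\]
Otherwise some $j\notin S$ is ranked ahead of a member of $S$. With $L=\max_ie^{\theta_i}$, Lemma~\ref{lem:lyap} gives
\[
C_{|S|}G_S(X_{k+1})\le LC_{|S|}G_S(X_k)\le L\varepsilon V(X_k).
\]
Summing over $S$ yields
\begin{equation}\label{eq:drift}
\E[V(X_{k+1})\mid\mathcal F_k]\le(\rho_*+2^NL\varepsilon)V(X_k).
\end{equation}
Hence $\E\|X_k\|\le2^N\varepsilon^{-K}(\rho_*+2^NL\varepsilon)^k\|X_0\|$. The policy does not depend on $\varepsilon$, so we may take $\varepsilon=1/k$. This proves (b) with $C=2^N\exp(2^NL/\rho_*)$.

\textbf{Part (c).} If $\rho_*<1$, apply (b). If $\rho_*\ge1$, apply (a) to an initial condition with every $z^i_0\neq0$.
\end{IEEEproof}

The proof works for all real $\theta_i$ and all $g_i>0$. This has three consequences.

\textbf{Other Moments.} For the moment of order $\eta>0$, multiply every $\theta_i$ and $g_i$ by $\eta/2$. The ranking is unchanged, so LSF attains the optimal exponential rate for all moments at once.

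\textbf{Individual Rates.} The vectors $w^S$ do not depend on $\theta$. Applying (a) and (b) to $e^{-r_ik}X^i_k$ shows that the bounds $\E X^i_k\le e^{r_ik+o(k)}$, $i\in[N]$, can be met together if and only if
\[
\sum_iw^S_ir_i\ge\ln\rho_S\quad\text{for all }S.
\]
Thus the achievable rate vectors form a polyhedron.

\textbf{Relation to LDF.} Under \eqref{eq:law},
\[
X^i_k=X^i_0\exp\Big(g_i\Big(R_ik-\sum_{l<k}\gamma^i_l\Big)\Big).
\]
So (b) also holds for the policy that ranks by the weighted deficits $g_i(R_ik-\sum_{l<k}\gamma^i_l)$. This is LDF, and it needs no access to the plant states.

\section{Reducing the Number of Inequalities}\label{sec:few}
One value $\rho_S$ is easy to compute: solve \eqref{eq:mu}, then convolve $|S|$ geometric laws truncated at $h$. The remaining obstacle is the number of sets. For \eqref{eq:hbk}, a chain of $N$ sets suffices \cite{hbk}. In \eqref{eq:main}, however, the coefficients themselves change with $S$.

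For $\pi\in[0,1]$, give sub-system $i$ the score
\[
s_i(\pi)=\theta_i-\pi g_i=2\big[(1-\pi)\ln a_i+\pi\ln c_i\big].
\]
Call $S$ a \emph{threshold set} if, for some $\pi\in[0,1]$, we have $s_i(\pi)\ge s_j(\pi)$ for all $i\in S$ and $j\notin S$.

\begin{theorem}\label{thm:few}
In the setting of Theorem~\ref{thm:main}, there is a family $\mathcal T$ of at most $N(N+1)/2$ threshold sets, depending only on the pairs $(a_i,c_i)$, such that
\[
\rho_*=\max_{S\in\mathcal T}\rho_S
\]
for all $h$ and all $p_1,\dots,p_N$. If $a_1\ge\dots\ge a_N$ and $c_1\ge\dots\ge c_N$, one can take $\mathcal T=\{[1],\dots,[N]\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:few}.
\end{IEEEproof}

The family is found by sweeping $\pi$ from $0$ to $1$ and recording the initial segments of the ranking by score. Degenerate ties are resolved by a small perturbation.

\section{Special Cases}\label{sec:special}
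Suppose first that $p_i=p$ for all $i$. Then $\Lambda_i(\mu_S)=t_S$ for $i\in S$, where $t_S=(\sum_{i\in S}g_i^{-1})^{-1}$. An $S$-first policy delivers $\min\{B,|S|\}$ packets of $S$, with $B$ binomial with parameters $(h,p)$. Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:equalp}
\rho_S=\E\exp\Big(t_S\Big(\sum_{i\in S}R_i-\min\{B,|S|\}\Big)\Big).
\end{equation}

\subsection{The Perfect-Channel Case}
If $p=1$, then $B=h$, and the condition becomes
\begin{equation}\label{eq:perfect}
c_i<1\ \text{ for all } i,\qquad\sum_{i=1}^NR_i<h .
\end{equation}
This is a utilization bound of the kind known for lossless networks \cite{hv}.

\subsection{The Symmetric-Structure Case}
If $a_i=a$, $c_i=c$ and $p_i=p$, then \eqref{eq:equalp} reads
\[
\rho_S=a^2\,\E\big[(c/a)^{2\min\{B/|S|,1\}}\big].
\]
This is nondecreasing in $|S|$, so only one inequality remains:
\begin{equation}\label{eq:sym}
a^2\,\E\big[(c/a)^{2\min\{B/N,1\}}\big]<1 .
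\end{equation}
For $N\ge h$ its left side is $a^2(1-p+p(c/a)^{2/N})^h$. If moreover $a>1$ and $a^2(1-p)^h<1$, it is equivalent to
\begin{equation}\label{eq:N}
N<\frac{2\ln(a/c)}{\ln\big(p/(a^{-2/h}-1+p)\big)} .
\end{equation}

For comparison, use \eqref{eq:law} with i.i.d.\ deliveries of probability $r$. Stability requires $(1-r)a^2+rc^2<1$. Some sub-system has $r\le hp/N$, so
\begin{equation}\label{eq:iid}
N<hp\,\frac{a^2-c^2}{a^2-1}.
\end{equation}
As $c\to0$, the bound \eqref{eq:iid} stays finite, whereas \eqref{eq:N} grows like $\ln(1/c)$. The i.i.d.\ restriction can thus cost an unbounded factor in the number of plants.

\subsection{The Unlimited-Gain Case}
\begin{corollary}\label{cor:free}
Let $Z$ be the set of sub-systems with $\kappa_i\ge a_i/|b_i|$. The WNCS can be stabilized if and only if $\rho_*<1$ for some choice of $c_i\in(0,a_i)$, $i\in Z$. If $Z=[N]$, this is equivalent to
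\begin{equation}\label{eq:free}
a_i^2(1-p_i)^h<1\quad\text{for all }i .
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

The decoupling in \eqref{eq:free} parallels the one found for remote estimation in \cite{liu}. It occurs because one packet can erase any past growth. Condition \eqref{eq:main} measures the coupling that remains when this is impossible.

\section{General Loops and the Tail of the Deficits}\label{sec:general}
For a vector or nonlinear loop, let $X^i_k$ be the value of a Lyapunov function, with one growth rate on a dropout and a smaller one on a delivery. A similar description of a loop is used in \cite{gatsis}.

\begin{theorem}\label{thm:general}
Let $X^i_k\ge0$ be known to the scheduler at the start of frame $k$, with $X_0$ deterministic. Suppose that
\[
X^i_{k+1}\le e^{\theta_i-g_i\gamma^i_k}X^i_k+\xi_k
\]
for constants $\theta_i\in\mathbb R$, $g_i>0$ and random variables $\xi_k\ge0$. If $\rho_*<1$, then there are $C<\infty$ and $r<1$ such that under LSF
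\[
\E\|X_k\|\le C\Big(r^k\|X_0\|+\sup_l\E\xi_l\Big).
\]
\end{theorem}

\begin{IEEEproof}
Choose $\varepsilon,\delta\in(0,1)$ with $r=(1+\delta)(\rho_*+2^NL\varepsilon)<1$. The function $V$ is nondecreasing, continuous and homogeneous of degree one. So there is $t>0$ such that
\[
V(Y+\xi\mathbf 1)\le V(Y)+\delta\|Y\|\quad\text{whenever }0\le\xi\le t\|Y\|.
\]
If $\xi>t\|Y\|$, then $V(Y+\xi\mathbf 1)\le(1+1/t)V(\mathbf 1)\xi$. In both cases $V(Y+\xi\mathbf 1)\le(1+\delta)V(Y)+C'\xi$ for a constant $C'$.

Apply this with $Y^i=e^{\theta_i-g_i\gamma^i_k}X^i_k$. The bound \eqref{eq:drift} holds with $Y$ in place of $X_{k+1}$, so
\[
\E V(X_{k+1})\le r\,\E V(X_k)+C'\E\xi_k .
\]
Iterate and use Lemma~\ref{lem:lyap}.
\end{IEEEproof}

By Theorem~\ref{thm:main}(a), no weaker condition on $(\theta,g,p,h)$ alone can give this conclusion.

We now turn to the network model of \cite{hbk} itself. Given required throughputs $R_i\ge0$ and weights $\alpha_i>0$, define deficits by
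\[
D^i_0=0,\qquad D^i_{k+1}=(D^i_k+R_i-\gamma^i_k)^+ .
\]
The \emph{tail exponent} of a policy is
\[
J=\liminf_{y\to\infty}-\frac1y\ln\sup_kP\Big(\max_i\alpha_iD^i_k>y\Big).
\]
Let $\rho_*(\eta)$ be the number \eqref{eq:rho} for $g_i=\eta\alpha_i$ and $\theta_i=g_iR_i$. Put $\eta_*=\sup\{\eta>0:\rho_*(\eta)<1\}$.

\begin{theorem}\label{thm:ldf}
Suppose that \eqref{eq:hbk} holds strictly for every nonempty $S$. Then $\eta_*\in(0,\infty]$, and every scheduling policy has $J\le\eta_*$. The LDF policy that ranks by $\alpha_iD^i_k$ has $J=\eta_*$.
\end{theorem}

\begin{IEEEproof}
As $\eta\to0$, we have $\mu_S\to0$ and
\[
\frac{\ln\rho_S}{\mu_S}\to\sum_{i\in S}R_i\E[\Theta_i]+\E[I_S]-h<0 .
\]
So $\rho_*(\eta)<1$ for small $\eta$.

Let $W^i_k=\alpha_i(R_ik-\sum_{l<k}\gamma^i_l)$. Under the policy that ranks by $W^i_k$, Theorem~\ref{thm:main} gives
\[
\ln\rho_*(\eta)=\lim_{k\to\infty}\frac1k\ln\E\exp\Big(\eta\max_iW^i_k\Big).
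\]
This policy does not depend on $\eta$, so $\ln\rho_*$ is convex in $\eta$. It is therefore negative on $(0,\eta_*)$ and positive on $(\eta_*,\infty)$.

Put $X^i_k=\exp(\eta\alpha_iD^i_k)$. This process satisfies \eqref{eq:dyn}, and it satisfies the recursion of Theorem~\ref{thm:general} with $\xi_k=1$. For $\eta<\eta_*$, LDF thus keeps $\E\|X_k\|$ bounded, and Markov's inequality gives $J\ge\eta$. For $\eta>\eta_*$, Theorem~\ref{thm:main}(a) shows that $\E\|X_k\|$ is unbounded under every policy. This rules out $J>\eta$.
\end{IEEEproof}

The first display of the proof shows that \eqref{eq:hbk} is the limit of \eqref{eq:main} for weak contraction. By Corollary~\ref{cor:free}, \eqref{eq:free} is its limit for strong contraction.

\section{Heterogeneous Sampling Periods}\label{sec:hetero}
In this section we again assume $0<c_i<a_i$.

\textbf{A Common Deadline.}
Let $e_k$ be a finite irreducible Markov chain with transition matrix $Q$, possibly periodic. It evolves independently of the actions and channel outcomes, and the policies may observe $e_k$ at the start of frame $k$. In that frame only the sub-systems in a set $\mathcal A(e_k)$ have a packet, and $h(e_k)\ge0$ slots are usable. The other sub-systems have $\gamma^i_k=0$.

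This covers sampling periods that are different multiples of one frame, with a deadline of one frame. It also covers bursts of interference that remove slots from all links.

Keep $\mu_S$, $w^S$ and $\tilde\Theta_i$ as before, and define
\[
\Phi_S^e=\E\exp\Big(-\mu_S\min\Big\{h(e),\sum_{i\in S\cap\mathcal A(e)}\tilde\Theta_i\Big\}\Big).
\]
Let $\hat\rho_S$ be the spectral radius of the matrix with entries
\[
M_S(e,e')=e^{\sum_iw^S_i\theta_i}\,\Phi^e_S\,Q(e,e').
\]

\begin{theorem}\label{thm:markov}
This WNCS can be stabilized if and only if $\hat\rho_S<1$ for every nonempty $S$. In that case \eqref{eq:law} and LSF stabilize it.
\end{theorem}

\begin{IEEEproof}
The matrix $M_S$ is irreducible. Let $v_S$ be its positive right Perron vector, scaled to have smallest entry $1$. Apply Lemma~\ref{lem:cons} to $S\cap\mathcal A(e_k)$ with $\mu=\mu_S$; it is trivial if this set is empty or no slot is usable. We obtain
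\[
\E[v_S(e_{k+1})G_S(X_{k+1})\mid\mathcal F_k]\ge\hat\rho_S\,v_S(e_k)G_S(X_k).
\]
Iterating proves necessity.

Under \eqref{eq:law} and LSF, equality holds whenever $S$ is an initial segment of the ranking. Put $\hat V_k=\sum_SC_{|S|}v_S(e_k)G_S(X_k)$, so that $\hat V_k\ge V(X_k)$. Let $\bar v=\max_{S,e}v_S(e)$. Bounding the other sets by Lemma~\ref{lem:lyap} gives
\[
\E[\hat V_{k+1}\mid\mathcal F_k]\le\Big(\max_S\hat\rho_S+2^N\bar vL\varepsilon\Big)\hat V_k .
\]
For small $\varepsilon$ the factor is below $1$.
\end{IEEEproof}

\textbf{Deadlines Equal to the Periods.}
In the heterogeneous model of \cite{deng}, sub-system $i$ has period and deadline $h_i$. Let $\theta_i$ and $g_i$ refer to one such period. A \emph{big frame} has $H=\operatorname{lcm}(h_1,\dots,h_N)$ slots. Let $\Gamma_i$ count the deliveries to sub-system $i$ in a big frame, and put
\[
Y_i=\frac H{h_i}\theta_i-g_i\Gamma_i,\qquad
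\Psi(w)=\min_\sigma\E_\sigma\exp\Big(\sum_iw_iY_i\Big).
\]
The minimum is over the finitely many deterministic policies $\sigma$ for one big frame. It can be computed by dynamic programming over the slot and the set of pending packets.

Lemma~\ref{lem:cons} does not apply to this model. We use instead a smoothed maximum, in the manner of Blackwell's approachability argument \cite{blackwell} and the exponential rule \cite{stolyar}.

\begin{theorem}\label{thm:own}
This WNCS can be stabilized if and only if $\max_w\Psi(w)<1$, where $w$ ranges over probability vectors on $[N]$.
\end{theorem}

\begin{IEEEproof}
Let $X$ and $X'$ be the vectors of squared states at the start and end of a big frame. Under any policies, the conditional mean of $G_w(X')$ is at least $\Psi(w)G_w(X)$. This proves necessity.

For sufficiency, use \eqref{eq:law} and put $U(X)=(\sum_i(X^i)^\nu)^{1/\nu}$ with $\nu>0$. Given $X\ne0$, let $w_i=(X^i)^\nu/\sum_j(X^j)^\nu$ and run a policy attaining $\Psi(w)$. Let $\bar Y$ bound all $|Y_i|$. By Hoeffding's lemma,
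\[
\frac{U(X')}{U(X)}=\Big(\sum_iw_ie^{\nu Y_i}\Big)^{1/\nu}\le e^{\sum_iw_iY_i+\nu\bar Y^2/2}.
\]
For small $\nu$, the mean of $U$ therefore decays geometrically. Since $U(X)\ge\|X\|$ and the growth within a big frame is bounded, the WNCS is stable.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}
\textbf{General System.}
Take $N=2$, $h=3$, $(p_1,p_2)=(0.5,0.9)$ and $c_i=a_i/3$. For $S=\{1,2\}$, equation \eqref{eq:mu} gives $e^{-\mu_S}=0.6$, $e^{\Lambda_1}=5$ and $e^{\Lambda_2}=1.8$. Under the two priority orders, the left side of \eqref{eq:cons} equals
\begin{align*}
0.125+0.155/5+0.72/9&=0.236,\\
0.001+0.279/1.8+0.72/9&=0.236,
\end{align*}
as Lemma~\ref{lem:cons} predicts. With $w_1=\ln5/\ln9$ and $w_2=1-w_1$, the stability condition is
\[
\tfrac29a_1^2<1,\quad0.112\,a_2^2<1,\quad0.236\,a_1^{2w_1}a_2^{2w_2}<1 .
\]

\textbf{Symmetric-Structure Case.}
Take $h=5$, $p=0.5$, $a=2$ and $c=0.1$. By \eqref{eq:iid}, i.i.d.\ policies stabilize at most $3$ such loops. By \eqref{eq:N}, LSF stabilizes $9$, and no policy stabilizes $10$.

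\section{Conclusion}
For scalar plants with gain-limited controllers that receive the acknowledgments, we have found the stability condition under arbitrary scheduling. With a common sampling period it is an exponential form of the idle-time condition, quadratically many inequalities decide it, and LSF stabilizes the WNCS whenever it holds.

Several cases are not settled here. For vector plants, our condition is sufficient and is the best one in terms of the Lyapunov rates, but it need not be necessary for a given plant. We have not treated controllers without acknowledgments, or deadlines longer than the sampling period. Finally, the condition of Theorem~\ref{thm:own} is exact but not in closed form.

\appendix

\subsection{Proof of Theorem \ref{thm:few}}\label{app:few}
\textbf{Every Maximizer Is a Threshold Set.}
Assume first that all $p_i<1$. For a deterministic frame policy $\sigma$ and a probability vector $w$, put
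\[
F_\sigma(w)=\E_\sigma\exp\Big(\sum_lw_l(\theta_l-g_l\gamma^l)\Big),
\]
and let $\Psi(w)=\min_\sigma F_\sigma(w)$. Run \eqref{eq:law} and LSF from $X_0=\mathbf 1$. Theorem~\ref{thm:main}(b) gives
\[
\Psi(w)^k\le\E\,G_w(X_k)\le Ck^K\rho_*^k .
\]
Taking $k$-th roots, we find
\begin{equation}\label{eq:psi}
\Psi(w)\le\rho_*\quad\text{for every }w .
\end{equation}

Let $\rho_S=\rho_*$. The set $[N]$ is a threshold set, so suppose $S\neq[N]$ and fix $i\in S$ and $j\notin S$. For small $t\ge0$, let $w(t)$ be obtained from $w^S$ by moving weight $t$ from $i$ to $j$.

If $\sigma$ is not $S$-first, then $F_\sigma(w(0))>\rho_*$ by Lemma~\ref{lem:cons}.

If $\sigma$ is $S$-first, then $F_\sigma(w(0))=\rho_*$. Let $P^*$ be the law of the frame under $\sigma$, reweighted by the density
\[
\exp\Big(-\sum_{l\in S}\Lambda_l(\mu_S)\gamma^l\Big)\Big/\Phi_S(\mu_S).
\]
Differentiation gives
\[
\frac{d}{dt}F_\sigma(w(t))\Big|_{t=0}=\rho_*\,\E^*\big[\theta_j-g_j\gamma^j-\theta_i+g_i\gamma^i\big].
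\]
Let $A$ be the event that all packets of $S$ are delivered. Since $\sigma$ is $S$-first, $\gamma^j\le\mathbf 1_A\le\gamma^i$. Moreover,
\[
\pi\triangleq P^*(A)=\frac{e^{-\sum_{l\in S}\Lambda_l(\mu_S)}\,P\big(\sum_{l\in S}\Theta_l\le h\big)}{\Phi_S(\mu_S)},
\]
which does not depend on $\sigma$, $i$ or $j$. The derivative is therefore at least $\rho_*(s_j(\pi)-s_i(\pi))$.

If $s_j(\pi)>s_i(\pi)$, then each of the finitely many $\sigma$ has $F_\sigma(w(t))>\rho_*$ for small $t>0$. This contradicts \eqref{eq:psi}. Hence $S$ is a threshold set.

\textbf{Counting.}
Call the parameters generic if the scores are distinct at $\pi=0$ and at $\pi=1$, and at most one pair of scores coincides at any $\pi$. As $\pi$ increases, the ranking by score then changes by at most $\binom N2$ adjacent transpositions. Each changes one initial segment.

A threshold set at a crossing is an initial segment just before or just after it. So there are at most $N+\binom N2$ threshold sets, and we let $\mathcal T$ consist of them.

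\textbf{Degenerate Parameters.}
Each $\rho_S$ is continuous in $\theta$, $g$ and $p\in(0,1]^N$. To see this, put $y=1-e^{-\mu_S}$. It is the unique root in $(0,\min_{i\in S}p_i)$ of the strictly monotone equation
\[
-\sum_{i\in S}g_i^{-1}\ln(1-y/p_i)=1,
\]
so it varies continuously. So does $\tilde p_i=(p_i-y)/(1-y)$.

Approximate the given $(\theta,g)$ by generic parameters. Pass to a subsequence along which $\mathcal T$ is constant. Its members remain threshold sets in the limit, by compactness of $[0,1]$. The identity $\rho_*=\max_{S\in\mathcal T}\rho_S$ passes to the limit, and also extends to $p_i=1$.

Finally, suppose that $a_i$ and $c_i$ are both nonincreasing in $i$. Choose the approximations with both sequences strictly decreasing. No scores cross, so $\mathcal T=\{[1],\dots,[N]\}$.

\subsection{Proof of Corollary \ref{cor:free}}\label{app:free}
A controller may use less than its allowed gain, so the first condition is sufficient by Theorem~\ref{thm:main}.

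Conversely, suppose that $\rho_*\ge1$ for every choice, and let $c_i\to0$ for $i\in Z$. Along a subsequence, one set $S$ has $\rho_S\ge1$, and $w^S$ converges to a probability vector $w$. By Lemma~\ref{lem:cons}, every frame policy satisfies
\[
\E\prod_{i\in S}\big(a_i^{1-\gamma^i}c_i^{\gamma^i}\big)^{2w^S_i}\ge1 .
\]
The factors with $w_i>0$ converge, and the others have upper limit at most $1$. Hence
\[
\E\prod_{i:\,w_i>0}\big(a_i^{1-\gamma^i}c_i^{\gamma^i}\big)^{2w_i}\ge1,
\]
where now $c_i=0$ on $Z$ and $0^0=1$. It follows that $\E\,G_w(X_k)$ is nondecreasing under all admissible policies. The WNCS cannot be stabilized.

Now let $Z=[N]$. Under any policy, sub-system $i$ receives nothing in the first $k$ frames with probability at least $(1-p_i)^{hk}$. So \eqref{eq:free} is necessary.

For sufficiency, take $g_i=g\to\infty$ for all $i$. Fix $S$, and let $S_0$ be the set of its members with the smallest $p_i$. For $i\in S\setminus S_0$, the value $\Lambda_i(\mu_S)$ stays bounded, so $w^S_i\to0$. For $j\in S_0$, equation \eqref{eq:mu} then forces $\Lambda_j(\mu_S)\to\infty$.

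Apply Lemma~\ref{lem:cons} to an $S$-first policy that serves such a $j$ first:
\[
\Phi_S(\mu_S)\le\E\big[e^{-\Lambda_j(\mu_S)\gamma^j}\big]\to(1-p_j)^h .
\]
Thus $\limsup\rho_S\le\max_{j\in S_0}a_j^2(1-p_j)^h$. Under \eqref{eq:free}, we obtain $\rho_*<1$ for large $g$.

\end{document}
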